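# CONSISTENCY OF U-STATISTICS OF ORDER TWO AND OF KERNEL U-QUANTILES FOR ERGODIC SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a marginal distribution and a symmetric integrable function of two variables be given. A necessary and sufficient condition is found for the corresponding U-statistic to be consistent for every stationary ergodic sample having joint densities. The condition is regularity of Riemann type together with domination by an integrable product. For a bounded function, the extreme limit points of the statistic are its lower and upper Darboux integrals over measurable rectangles, null sets being ignored. Both are attained by a sample whose maximal correlation coefficients lie below any prescribed positive sequence. For a marginal with a density, this determines when the kernel estimator of U-quantiles is consistent without a lower bound on the smoothing parameter.

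## 1. Introduction.

Many parameters of a distribution $P$ are defined through two independent observations $X,X'$ and a symmetric function $\psi$. The variance and Gini's mean difference are means of $\psi(X,X')$. The Hodges–Lehmann centre and the median of $|X-X'|$ are quantiles of it, known as U-quantiles. The mean $\theta=\int\psi\,dP^2$ is estimated by the U-statistic

$$U_n(\psi)=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}\psi(X_i,X_j),\tag{1}$$

which is strongly consistent for independent observations and integrable $\psi$ [7].

Kulczycki and Dawidowicz [8] showed that the kernel estimator of an ordinary, uniquely defined quantile needs neither independence nor the usual condition $nh_n\to\infty$ on the smoothing parameter. For functions of two observations, ergodicity alone no longer suffices. The basic positive result is Theorem U of Aaronson, Burton, Dehling, Gilat, Hill and Weiss [1]. It states that $U_n(\psi)\to\theta$ almost surely for a stationary ergodic sample if

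$$|\psi(x,y)|\le g(x)g(y)\quad\text{for some } g\ge0 \text{ with } \int g\,dP<\infty,\tag{2}$$

and either $\psi$ is continuous $P^2$-almost everywhere, or $P$ is discrete, or the sample is absolutely regular. Further sufficient conditions and counterexamples are given in [2, 4, 6]. Continuity assumptions also appear in the limit theory under strong mixing [5]. I know of no earlier necessary and sufficient condition.

In this paper such a condition is obtained for symmetric integrable $\psi$ and the class of ergodic samples with joint densities (Theorem 3). Equivalently, all ergodic samples may be admitted if $\psi$ may be changed on a null set. Domination (2) and almost everywhere continuity turn out to be necessary, up to null sets and a relabelling of the observations. For bounded $\psi$, no positive rate of $\rho$-mixing, and hence of strong mixing, can replace continuity (Theorem 1). When $P$ has a density, the same continuity condition decides whether the conclusions of [8] extend to the quantiles of $\psi(X,X')$ (Theorem 4). An example shows that the criterion is specific to order two.

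Approximation by step functions is the standard route to sufficiency. The related, stronger notion of virtual continuity, and its connection with transport duality, are due to Vershik, Zatitskiy and Petrov [10]. The main construction below borrows the cancellation principle of Riesz products. Lemma 4 is a separation argument of the Maurey–Nikishin kind. Slowly switching hidden chains, used in Theorem 2, are a known source of counterexamples; see, for instance, [11].

## 2. U-statistics of ergodic samples.

### 2.1. Lower and upper envelopes.

Let $P$ be a Borel probability measure on $\mathbb R$ and let $\psi:\mathbb R^2\to\mathbb R$ be symmetric and Borel. Unless stated otherwise, "a.e." refers to $P$ or its powers. Write $P_A=P(\,\cdot\mid A)$.

An *ergodic sample* is a strictly stationary ergodic sequence $\{X_t\}_{t\in\mathbb Z}$ with marginal $P$. It *has joint densities* if the law of $(X_1,\dots,X_n)$ is absolutely continuous with respect to $P^n$ for each $n$. The densities are called *bounded* if each of them is bounded. The empirical distribution of $X_1,\dots,X_n$ is denoted by $P_n$. The maximal correlation coefficients are

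$$\rho(k)=\sup|\operatorname{corr}(\varphi,\chi)|,\tag{3}$$

where $\varphi$ and $\chi$ range over square integrable functions of $\{X_t\}_{t\le0}$ and $\{X_t\}_{t\ge k}$, respectively. The condition $\rho(k)\to0$ implies strong mixing and ergodicity, but not absolute regularity [3].

A *partition* is a finite Borel partition of $\mathbb R$. A *step function over* a partition $\alpha$ is a function constant on each $A\times B$ with $A,B\in\alpha$. The *upper envelope* $\overline\psi$ is the essential infimum of all step functions with values in $[-\infty,\infty]$ that majorize $\psi$ a.e. The *lower envelope* is $\underline\psi=-\overline{(-\psi)}$. The minimum of two step functions is a step function, so there are monotone sequences of symmetric step functions with

$$\tau_k\le\psi\le\sigma_k,\qquad \tau_k\uparrow\underline\psi,\qquad\sigma_k\downarrow\overline\psi\qquad\text{a.e.}\tag{4}$$

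For bounded $\psi$ they can be taken uniformly bounded. Then $\int\underline\psi\,dP^2$ and $\int\overline\psi\,dP^2$ are the Darboux integrals of $\psi$ over measurable rectangles, with null sets ignored. Directly from the definition,

$$\overline{\arctan\psi}=\arctan\overline\psi,\qquad \overline{\psi1_{E\times E}}=\overline\psi\,1_{E\times E}\tag{5}$$

for Borel $E$, and likewise for lower envelopes.

The function $\psi$ is called *regular* if $\underline\psi=\overline\psi$ a.e.

Regularity means almost everywhere continuity after a relabelling. More precisely, it holds if and only if $\psi(x,y)=\chi(\iota x,\iota y)$ a.e. for some Borel $\iota:\mathbb R\to\mathbb R$ and some Borel $\chi$ continuous at $(P\iota^{-1})^2$-almost every point.

Indeed, given $\iota$ and $\chi$, the suprema and infima of $\chi$ over the cells of finer and finer grids show that the envelopes agree. Conversely, list the sides $A_1,A_2,\dots$ of the rectangles occurring in (4), put $\iota=\sum_j2\cdot3^{-j}1_{A_j}$, and let $C$ be the support of $P\iota^{-1}$. Then $\tau_k$ and $\sigma_k$ become locally constant functions on $C^2$, with $\tau_k\le\sigma_l$ for all $k,l$. Hence $\chi=\lim\sigma_k$ is continuous wherever it is finite and equals $\lim\tau_k$. It remains to replace infinite values by zero and to extend $\chi$ by a nearest-point map onto $C$.

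**LEMMA 1.** *If $\psi$ is bounded, then for every ergodic sample with joint densities, almost surely*

$$\int\underline\psi\,dP^2\le\liminf_{n\to\infty} U_n(\psi)\le\limsup_{n\to\infty} U_n(\psi)\le\int\overline\psi\,dP^2.\tag{6}$$

PROOF. Since $U_n(1_{A\times B})=P_n(A)P_n(B)+O(1/n)$, Birkhoff's theorem gives $U_n(\sigma)\to\int\sigma\,dP^2$ for every finite step function $\sigma$ and every ergodic sample. If joint densities exist, the inequalities in (4) hold almost surely at all pairs $(X_i,X_j)$, $i\ne j$. Let first $n$ and then $k$ tend to infinity. □

### 2.2. Samples attaining both envelopes.

It will now be shown that both bounds in (6) are attained by one nearly independent sample. In this subsection and the next, partitions are taken modulo $P$-null sets, so that all cells have positive measure. The first lemma provides the law of a single pair.

**LEMMA 2.** *Let $\psi$ be bounded, $\alpha$ a partition and $\delta>0$. There is a finite step function $c\ge0$ such that, for all $A,B\in\alpha$,*

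$$c\,dP_A\,dP_B\ \text{ has marginals } P_A \text{ and } P_B,\tag{7}$$

$$\Big|\iint(c(x,y)-1)u(x)v(y)\,dP_A(x)\,dP_B(y)\Big|\le\delta\,\|u\|_{L^2(P_A)}\|v\|_{L^2(P_B)}\quad\text{for all }u,v,\tag{8}$$

*and moreover*

$$\int\psi c\,dP^2\ge\int\overline\psi\,dP^2-\delta.\tag{9}$$

PROOF. After an affine change, assume $0\le\psi\le1$. Conditions (7) and (9) will be secured first.

Take successively finer partitions $\beta_k$ that refine $\alpha$ and generate the Borel sets. Let $\psi_k$ be obtained by averaging $\psi$ over the rectangles of $\beta_k$. By martingale convergence, $\psi_k\to\psi$ in $L^2(P^2)$.

Fix $A,B\in\alpha$. Let $M_k$ be the maximum of $\iint\psi c\,dP_A\,dP_B=\iint\psi_kc\,dP_A\,dP_B$ among step functions $c\ge0$ over $\beta_k$ that satisfy (7) on $A\times B$. This is a finite transport problem. By duality there are functions $u_k,v_k$, constant on the cells of $\beta_k$, with

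$$u_k(x)+v_k(y)\ge\psi_k(x,y)\ \text{ on }A\times B,\qquad \int u_k\,dP_A+\int v_k\,dP_B=M_k .$$

Transferring a constant, assume $\min v_k=0$. Then $u_k\ge0$. Truncation at 1 preserves the constraint, so both functions may be taken with values in $[0,1]$.

Along a subsequence they converge weakly in $L^2$ to some $u,v$, and $u(x)+v(y)\ge\psi(x,y)$ a.e. on $A\times B$. Rounding $u$ and $v$ upwards to an arbitrarily fine grid gives step majorants of $\psi$ there. Hence $u(x)+v(y)\ge\overline\psi(x,y)$ a.e. on $A\times B$, and so $\limsup M_k\ge\iint\overline\psi\,dP_A\,dP_B$. Using a suitable maximizer on each rectangle $A\times B$ gives (7) and (9).

Condition (7) for all $A,B\in\alpha$ is equivalent to the following cancellation rule: for every $w$ constant on the cells of $\alpha$ and a.e. $x$,

$$\int c(x,y)w(y)\,dP(y)=\int c(y,x)w(y)\,dP(y)=\int w\,dP.\tag{10}$$

In particular, (7) passes to coarser partitions.

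To obtain (8), fix an integer $m\ge1/\delta$ and put $\gamma_0=\alpha$. For $i=1,\dots,m$, choose $c_i$ satisfying (9), and (7) for $\gamma_{i-1}$. Then choose a refinement $\gamma_i$ of $\gamma_{i-1}$ over which $c_i$ is a step function. The mean $c=m^{-1}\sum c_i$ satisfies (7) and (9).

Given $u\in L^2(P_A)$, put $\Delta_iu=\mathbb E(u\mid\gamma_i)-\mathbb E(u\mid\gamma_{i-1})$, the expectations being taken under $P_A$. Define $\Delta_iv$ likewise under $P_B$. By (10),

$$\iint(c_i-1)\,uv\,dP_A\,dP_B=\iint c_i\,\Delta_iu\,\Delta_iv\,dP_A\,dP_B .$$

By (7) and the Cauchy–Schwarz inequality, the modulus of the right side is at most $\|\Delta_iu\|\,\|\Delta_iv\|$. Martingale differences are orthogonal, so these bounds sum to at most $\|u\|\,\|v\|$. Division by $m$ gives (8). □

Next, such pair laws are combined. Suppose that $\alpha_0,\alpha_1,\dots$ are successively finer partitions. For $\lambda=1,2,\dots$, let $c_\lambda\ge0$ be a step function over $\alpha_\lambda$ which satisfies (7) and (8) for $\alpha_{\lambda-1}$, with a constant $\delta(\lambda)$.

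A *labelled graph* $\Gamma$ on a set $J\subset\mathbb Z$ is a graph in which each edge $e$ has a positive integer *level* $\lambda(e)$, and edges with a common vertex have different levels. For finite $J$ put

$$p_\Gamma(x)=\prod_{e=\{s,t\}\in\Gamma,\ s<t}c_{\lambda(e)}(x_s,x_t),\qquad x\in\mathbb R^J.\tag{11}$$

**LEMMA 3.** *The function $p_\Gamma$ is a probability density with respect to $P^J$. Its marginal on $J'\subset J$ is the density (11) of the subgraph induced on $J'$. If $J$ is divided into a left part $J_1$ and a right part $J_2$, and $\varphi,\chi$ are square integrable functions of the variables in $J_1,J_2$, respectively, then under $p_\Gamma$*

$$|\operatorname{cov}(\varphi,\chi)|\le\|\varphi\|_2\|\chi\|_2\sum_{e\text{ joining }J_1\text{ to }J_2}\delta(\lambda(e)).\tag{12}$$

PROOF. Integrate (11) with respect to $x_s$, and let $\lambda$ be the highest level at the vertex $s$. As functions of $x_s$, all factors except that of level $\lambda$ at $s$ are constant on the cells of $\alpha_{\lambda-1}$. By (10), that factor can be deleted. Repetition deletes all edges at $s$. This proves the first two claims.

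For (12), begin with the two induced subgraphs, under which $\varphi$ and $\chi$ are independent. Add the joining edges one at a time in nondecreasing order of level. The marginals on $J_1$ and $J_2$ never change. It suffices to show that adding an edge $\{s,t\}$ of level $\lambda$, with $s\in J_1$ and $t\in J_2$, changes $\mathbb E\varphi\chi$ by at most $\delta(\lambda)\|\varphi\|_2\|\chi\|_2$.

All joining factors present before and after this step depend only on the $\alpha_\lambda$-cells of the variables. Therefore $\varphi$ may be replaced by its conditional expectation given the $\alpha_\lambda$-cells of the variables in $J_1$, and similarly for $\chi$. This does not increase the norms. After this replacement, rule (10) allows all edges of level above $\lambda$ to be deleted, highest first. Neither the norms nor the two expectations being compared are affected.

Now all old edges at $s$ and $t$ have levels below $\lambda$. In the old law, condition on all variables other than $x_s,x_t$, and on the cells $A,B\in\alpha_{\lambda-1}$ containing $x_s,x_t$. The conditional law of $(x_s,x_t)$ is $P_A\otimes P_B$. With $\mathcal G$ denoting this conditioning, (8) gives

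$$\big|\mathbb E\big[(c_\lambda(x_s,x_t)-1)\varphi\chi\mid\mathcal G\big]\big|\le\delta(\lambda)\,\mathbb E(\varphi^2\mid\mathcal G)^{1/2}\,\mathbb E(\chi^2\mid\mathcal G)^{1/2}.$$

Taking expectations and applying the Cauchy–Schwarz inequality completes the proof. □

**THEOREM 1.** *Let $\psi$ be bounded and symmetric, and let $\rho_1,\rho_2,\dots$ be arbitrary positive numbers. There is an ergodic sample with marginal $P$, bounded joint densities and $\rho(k)\le\rho_k$ for all $k\ge1$, such that almost surely*

$$\liminf_{n\to\infty}U_n(\psi)=\int\underline\psi\,dP^2,\qquad\limsup_{n\to\infty}U_n(\psi)=\int\overline\psi\,dP^2.\tag{13}$$

*Each of the two values is the almost sure limit along a deterministic subsequence.*

PROOF. Divide the positive integers into consecutive blocks $\Lambda_1,\Lambda_2,\dots$, where $\Lambda_\ell$ has $\ell$ elements. Put $\delta_\ell=2^{-\ell}\ell^{-1}\min(\rho_1,\dots,\rho_\ell)$. For $j!\le\ell<(j+1)!$, $j\ge1$, call the lag $\ell$ *upper* if $j$ is even and *lower* if $j$ is odd.

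Starting from the trivial partition $\alpha_0$, construct $c_\lambda$ and $\alpha_\lambda$ successively. For $\lambda\in\Lambda_\ell$, apply Lemma 2 with $\alpha_{\lambda-1}$ and $\delta_\ell$, to $\psi$ if $\ell$ is upper and to $-\psi$ if $\ell$ is lower. Let $\alpha_\lambda$ be a refinement of $\alpha_{\lambda-1}$ over which $c_\lambda$ is a step function.

Take independent marks $L_\ell(s)$, $\ell\ge1$, $s\in\mathbb Z$, with $L_\ell(s)$ uniform on $\Lambda_\ell$. Join $s$ to $s+\ell$ if $L_\ell(s)\ne L_\ell(s+\ell)$, and give this edge the level $L_\ell(s)$. The result is a labelled graph. Indeed, edges of different lags use different blocks, and the presence of $\{s-\ell,s\}$ forces its level to differ from $L_\ell(s)$.

By Lemma 3, the densities (11) of the finite induced subgraphs are consistent. Let them be the conditional densities of $\{X_t\}$ given the marks. The sequence is stationary with marginal $P$. Each joint density is an average of finitely many functions (11), so it is bounded.

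Let $\varphi$ and $\chi$ be centred functions of finitely many $X_t$ with $t\le0$ and $t\ge k$, respectively. Their conditional means given the marks depend only on the marks at these times. These conditional means are therefore independent and centred. Every edge joining the two groups of times has a lag $\ell\ge k$, and there are at most $\ell$ such edges of lag $\ell$. Applying (12) conditionally, and then the Cauchy–Schwarz inequality, one obtains

$$|\mathbb E\varphi\chi|\le\|\varphi\|_2\|\chi\|_2\sum_{\ell\ge k}\ell\delta_\ell\le\rho_k\|\varphi\|_2\|\chi\|_2 .$$

Such functions are dense among the centred ones. Hence $\rho(k)\le\rho_k$ and $\rho(k)\to0$, and the sample is ergodic.

The law of a pair is explicit:

$$\mathbb E\psi(X_0,X_\ell)=\frac1\ell\int\psi\,dP^2+\Big(1-\frac1\ell\Big)\frac1\ell\sum_{\lambda\in\Lambda_\ell}\int\psi c_\lambda\,dP^2.\tag{14}$$

The mean $\mathbb EU_n(\psi)$ is the average of these numbers with weights $2(n-\ell)/(n(n-1))$, $1\le\ell<n$. For $n=(j+1)!$, the lags below $j!$ have total weight at most $2/(j+1)$. Put $\overline\theta=\int\overline\psi\,dP^2$. By (9) and (14), $\liminf\mathbb EU_n(\psi)\ge\overline\theta$ along these $n$ with $j$ even.

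On the other hand, Lemma 1 and bounded convergence give $\mathbb E(U_n(\psi)-\overline\theta)^+\to0$. Thus $U_n(\psi)\to\overline\theta$ in $L^1$ along this subsequence, and almost surely along a further one. Odd $j$ gives the lower integral in the same way. Together with (6), this proves (13). □

The positivity of the numbers $\rho_k$ cannot be dropped. If some $\rho(k)$ vanishes, the sample is absolutely regular, and the theorem of [1] applies to every bounded $\psi$.

### 2.3. Necessity of domination.

Let now $\psi\in L^1(P^2)$. It is called *dominated* if (2) holds a.e. For bounded $w$ put

$$\Psi(w)=\iint\psi(x,y)w(x)w(y)\,dP(x)\,dP(y).$$

**LEMMA 4.** *Suppose that $\psi$ is not dominated, and let $\delta,M>0$. There is a random function $\zeta$, chosen from a finite list of bounded functions on $\mathbb R$, such that*

$$\zeta\ge-\delta,\qquad\int\zeta\,dP=0,\qquad\mathbb E\zeta(x)\equiv0,\qquad\Pr\big(|\Psi(1+\zeta)|\ge M\big)\ge\tfrac18 .\tag{15}$$

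PROOF. Put $\psi^\circ(x,y)=\psi(x,y)-\psi^{(1)}(x)-\psi^{(1)}(y)+\theta$, where $\psi^{(1)}(x)=\int\psi(x,y)\,dP(y)$. The difference $\psi-\psi^\circ$ is dominated, so $\psi^\circ$ is not. Let $\psi^\circ_{AB}$ be the mean of $\psi^\circ$ over $A\times B$, and put $\eta=\delta/4$.

Take successively finer partitions $\beta_k$ generating the Borel sets. Let $\mathcal C_k$ be the convex hull of the functions

$$a\frac{1_A}{P(A)}+b\frac{1_B}{P(B)},\qquad A,B\in\beta_k,\quad a,b>0,\quad ab\,|\psi^\circ_{AB}|=2M.\tag{16}$$

It will first be shown that some $\mathcal C_k$ contains a function smaller than $\eta$ on every cell.

Suppose not. Finite-dimensional separation gives a function $g\ge0$, with values $g_A$ on the cells of $\beta_k$, such that $\int g\,dP=1$ and $ag_A+bg_B\ge\eta$ for all choices in (16). If $\mathcal C_k$ is empty, take $g=1$. Minimizing over $a,b$ yields $|\psi^\circ_{AB}|\le8M\eta^{-2}g_Ag_B$.

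Thus the averages $\psi^\circ_k$ of $\psi^\circ$ over the rectangles of $\beta_k$ satisfy $|\psi_k^\circ(x,y)|\le g_k(x)g_k(y)$, where $g_k\ge1$ and $\int g_k\,dP\le C$ with $C$ independent of $k$. The functions $\log g_k$ are bounded in $L^2(P)$. Let $\phi$ be a weak limit point. The set $\{\phi:\int e^\phi dP\le C\}$ is convex and closed, so $e^\phi$ is integrable. Since $\log^+|\psi^\circ_k|\to\log^+|\psi^\circ|$ in $L^1$, one obtains $\log^+|\psi^\circ(x,y)|\le\phi(x)+\phi(y)$ a.e. Hence $\psi^\circ$ is dominated, a contradiction.

Consequently there is a random quadruple $(A,B,a,b)$, with finitely many values, for which the expectation of the function (16) is below $\eta$. Integration gives $\mathbb E(a+b)\le\eta$. The event $H=\{a+b\le\delta/2\}$ therefore has probability at least $1/2$. Take independent fair variables $i,j\in\{0,1\}$, independent also of the quadruple, and put

$$u=a\Big(\frac{1_A}{P(A)}-1\Big),\quad v=b\Big(\frac{1_B}{P(B)}-1\Big),\quad \xi=(iu+jv)1_H,\quad\zeta=\xi-\mathbb E\xi.$$

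Since $\xi\ge-\delta/2$ and $\mathbb E\xi\le\eta$, the first three conditions in (15) hold. For the nonrandom function $w=1-\mathbb E\xi$,

$$\Psi(w+u+v)-\Psi(w+u)-\Psi(w+v)+\Psi(w)=2ab\,\psi^\circ_{AB}=\pm4M .$$

So on $H$ at least one of the four values of $(i,j)$ gives $|\Psi(1+\zeta)|\ge M$. □

**THEOREM 2.** *If a symmetric function $\psi\in L^1(P^2)$ is not dominated, then there is an ergodic sample with marginal $P$ and joint densities for which $U_n(\psi)$ is not bounded in probability.*

PROOF. Random functions $\zeta_k$ and integers $1=n_0<n_1<\dots$ will be chosen successively. Take $\zeta_k$ from Lemma 4 with $M=k+1$ and $\delta=d_k=2^{-k}/(100n_{k-1})$. Then $\|\zeta_k\|_{L^1(P)}\le2d_k$.

Let $\{\zeta_{k,t}\}_{t\in\mathbb Z}$, $k\ge1$, be independent stationary Markov chains. At each step the $k$th chain is redrawn from the law of $\zeta_k$ with probability $1/(100n_k)$, and otherwise keeps its value. Given the chains, let the $X_t$ be independent with $P$-densities $1+\sum_k\zeta_{k,t}$.

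By (15) this is well defined, the marginal is $P$, and joint densities exist. The sequence is a stationary function of the chains and of independent uniform variables. A product of mixing sequences is mixing, so the sample is ergodic.

To choose $n_k$, consider an auxiliary sequence in which the chains after the $k$th are omitted and the $k$th is never redrawn. Given its value $\zeta_k$, this sequence is ergodic with marginal density $1+\zeta_k$. Its pair densities are bounded by a constant $C$, uniformly in the lag. Hence

$$\mathbb E|U_n(\psi-\sigma)|\le C\|\psi-\sigma\|_{L^1(P^2)}$$

for each finite step function $\sigma$. Step functions are dense in $L^1(P^2)$, and Birkhoff's theorem applies to them. Therefore $U_n(\psi)\to\Psi(1+\zeta_k)$ in probability. Choose $n_k>n_{k-1}$ so that, for the auxiliary sequence, $\Pr(|U_{n_k}(\psi)|\ge k)\ge1/10$.

Restoring the redrawing of the $k$th chain changes the law of $(X_1,\dots,X_{n_k})$ by at most $1/100$ in total variation. Restoring the later chains changes it by at most $n_k\sum_{j>k}d_j\le1/100$. For the actual sample, therefore, $\Pr(|U_{n_k}(\psi)|\ge k)\ge0.08$ for every $k$. □

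### 2.4. The criterion of consistency.

The two constructions together yield the main result.

**THEOREM 3.** *For a symmetric function $\psi\in L^1(P^2)$ the following conditions are equivalent:*

(a) *$U_n(\psi)$ converges in probability to a finite limit for every ergodic sample with marginal $P$ and joint densities;*

(b) *$U_n(\psi)\to\theta$ almost surely for every such sample;*

(c) *there is a symmetric $\psi'=\psi$ a.e. such that $U_n(\psi')\to\theta$ almost surely for every ergodic sample with marginal $P$, with or without joint densities;*

(d) *$\psi$ is regular and dominated.*

PROOF. The implications (c) ⇒ (b) ⇒ (a) are immediate.

A dominating function $g$ can be taken with positive integer values. Put $E=\{g\le M\}$. Whenever (2) holds at the sample pairs, Birkhoff's theorem gives, almost surely,

$$\limsup_{n\to\infty}\big|U_n(\psi)-U_n(\psi1_{E\times E})\big|\le2\int g\,dP\int_{\{g>M\}}g\,dP=:\varepsilon_M,\tag{17}$$

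and $\varepsilon_M\to0$ as $M\to\infty$.

Assume (a). By Theorem 2, $\psi$ is dominated. Apply Theorem 1 to the essentially bounded function $\psi1_{E\times E}$. For the resulting sample, (a), (5) and (17) give

$$\int_{E\times E}(\overline\psi-\underline\psi)\,dP^2\le2\varepsilon_M.$$

Letting $M\to\infty$ proves regularity, and so (d).

Assume (d). Consider the countable partitions generated by the level sets of $g$ and by finitely many of the partitions occurring in (4). Remove all their $P$-null cells from the line, and call the remaining set $S$. Then $P(S)=1$. The inequalities

$$\tau_k\le\sigma_l,\qquad \tau_k(x,y)\le g(x)g(y),\qquad \sigma_k(x,y)\ge-g(x)g(y)$$

hold a.e., and hence everywhere on $S^2$. Put $\psi'(x,y)=\min\{\inf_k\sigma_k(x,y),\,g(x)g(y)\}$ on $S^2$, and $\psi'=0$ elsewhere. Then $\psi'=\psi$ a.e. Moreover, $\psi'$ satisfies both (2) and $\tau_k\le\psi'\le\sigma_k$ everywhere on $S^2$.

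Truncate $\tau_k$ and $\sigma_k$ to $[-M^2,M^2]$ and multiply them by $1_{E\times E}$. These step functions enclose $\psi'1_{E\times E}$ on $S^2$, and their integrals tend to $\int_{E\times E}\psi\,dP^2$. Every sample lies in $S$ almost surely, so $U_n(\psi'1_{E\times E})$ has this limit for every ergodic sample. Estimate (17) for $\psi'$ now gives (c). □

The change on a null set in (c) cannot be avoided in general. Let the sample be an orbit of an irrational rotation of the circle, and let $\psi$ indicate that two points lie on the same orbit. Then $U_n(\psi)=1$ while $\theta=0$ (compare [1]).

For bounded semicontinuous $\psi$, however, no change is needed. Such a function obeys the strong law for all ergodic samples with marginal $P$ if and only if it is regular. To see this, let $\psi$ be lower semicontinuous. It is then an increasing pointwise limit of step functions. Also, each set $\{\psi>z\}$ is a countable union of rectangles, so the inequalities $\psi\le\sigma_k$ hold everywhere once a $P$-null set is removed from the line. The proof of Lemma 1 then applies without joint densities.

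It should be emphasized that regularity is not necessary in order three. Let $P$ be uniform on the circle $\mathbb T$, and let $I_k$ be the gaps of a Cantor set $F$ of positive measure. Choose open arcs $J_k$ of length at most $1/k$ so that the closure of $W=\bigcup_k I_k\times J_k$ contains $F\times\mathbb T$. This is possible because every open arc meeting $F$ contains infinitely many gaps. Put $\psi(x,y,z)=1_W(x-y,z-y)$.

The part of $\psi$ with $k\le N$ is a.e. continuous. The rest has $P_n^3$-integral at most $\sup P_n(J)$, the supremum being over arcs of length $1/N$, and this tends to $1/N$. So the strong law holds for every ergodic sample.

On the other hand, suppose that $\psi=0$ a.e. on a box $A\times B\times C$. The continuous function $(u,v)\mapsto P(B\cap(A-u)\cap(C-v))$ vanishes on $W$, and hence on $F\times\mathbb T$. So the box meets $\{x-y\in F\}$ in a null set. The upper envelope of $\psi$ over boxes is therefore 1 on $\{x-y\in F\}$, where $\psi=0$. Symmetrization does not remove this gap, since the other summands are lower semicontinuous and equal their lower envelopes.

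## 3. Kernel estimators of U-quantiles.

The preceding results will now be applied to estimators of the type studied in [8]. Let $P$ have a Lebesgue density $f$, let $K$ be a bounded probability density, and let $h_n>0$ be nonrandom. Denote by $\widehat P_n$ the measure with density

$$\widehat f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).\tag{18}$$

Let $\psi$ be any real symmetric Borel function, and put $G(z)=P^2(\psi\le z)$. The kernel estimators of $G$ and of its quantile of order $r\in(0,1)$ are

$$\widehat G_n(z)=\widehat P_n^{\,2}(\psi\le z),\qquad\widehat q_n=\inf\{z:\widehat G_n(z)\ge r\}.\tag{19}$$

Because of the smoothing, the sample need not have joint densities in the following lemma.

**LEMMA 5.** *If $h_n\to0$, then for every ergodic sample, almost surely for all $z\in\mathbb R$,*

$$P^2(\overline\psi<z)\le\liminf_{n\to\infty}\widehat G_n(z)\le\limsup_{n\to\infty}\widehat G_n(z)\le P^2(\underline\psi\le z).\tag{20}$$

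PROOF. The first step is the argument of Maker [9]. For a Borel set $A$ put

$$D_\eta(x)=\sup_{0<h\le\eta}\Big|\int1_A(x+hu)K(u)\,du-1_A(x)\Big|.$$

By Lebesgue's density theorem, $D_\eta\downarrow0$ a.e. as $\eta\downarrow0$. Once $h_n\le\eta$, one has $|\widehat P_n(A)-P_n(A)|\le\int D_\eta\,dP_n$. Birkhoff's theorem thus gives $\widehat P_n(A)\to P(A)$ almost surely.

Apply this to $S=\{f>0\}$ and to the sides of the rectangles in (4). The inequalities in (4) hold Lebesgue-a.e. on $S^2$, hence $\widehat P_n^{\,2}$-a.e. there, and $\widehat P_n(S)\to1$. Consequently

$$P^2(\sigma_k\le z)\le\liminf\widehat G_n(z)\le\limsup\widehat G_n(z)\le P^2(\tau_k\le z).$$

Letting $k\to\infty$ gives (20). □

**THEOREM 4.** *Let $P$ have a density, let $K$ be a bounded probability density, and let $\psi$ be real, symmetric and Borel.*

(a) *Suppose that $\psi$ is regular. Then for every ergodic sample with marginal $P$ and every sequence $h_n\to0$, almost surely $\widehat G_n\to G$ at the continuity points of $G$. The estimator $\widehat q_n$ is strongly consistent whenever the quantile of order $r$ is unique.*

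(b) *Suppose that $\psi$ is not regular, and let $\rho_k>0$ be arbitrary. There are an ergodic sample with marginal $P$, bounded joint densities and $\rho(k)\le\rho_k$, numbers $h_n^*>0$, and a nonempty open interval of orders $r$, with the following property. If $h_n\le h_n^*$ for all $n$, then for these orders $\widehat q_n$ does not converge, even in probability.*

(c) *If $\sum_k\rho(k)<\infty$, $h_n\to0$ and $nh_n\to\infty$, then $\sup_z|\widehat G_n(z)-G(z)|\to0$ in probability, whether or not $\psi$ is regular.*

PROOF. Claim (a) follows at once from (20).

For (b), take the sample given by Theorem 1 for $\chi=\arctan\psi$. Put

$$\chi_h(x,y)=\iint\chi(x+hu,y+hv)K(u)K(v)\,du\,dv.$$

As $h\to0$, $\chi_h\to\chi$ at the Lebesgue points of $\chi$. The sample has joint densities, so there are $h_n^*\le1/n$ such that $\mathbb E|U_n(\chi_h)-U_n(\chi)|\le1/n$ for all $h\le h_n^*$. Let $h_n\le h_n^*$. Since $\int\chi\,d\widehat P_n^{\,2}=U_n(\chi_{h_n})+O(1/n)$, Theorem 1 and (5) give a deterministic subsequence along which

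$$\int\arctan\psi\;d\widehat P_n^{\,2}\longrightarrow\int\arctan\overline\psi\;dP^2\quad\text{almost surely}.$$

By (20), any weak limit point of $\widehat G_n$ on $[-\infty,\infty]$ is stochastically no larger than the law of $\overline\psi$. Along this subsequence, the two laws give the same integral to the strictly increasing function $\arctan$, so they coincide. In the same way, $\widehat G_n$ tends to the law of $\underline\psi$ along another deterministic subsequence.

As $\psi$ is not regular, these two laws differ. Hence there are real $z<z'$ with $P^2(\overline\psi\le z')<P^2(\underline\psi<z)$. Let $r$ lie strictly between these probabilities. Then eventually $\widehat q_n\ge z'$ along the first subsequence, and $\widehat q_n\le z$ along the second.

For (c), definition (3) gives

$$\int\operatorname{var}\widehat f_n(x)\,dx\le\Big(1+2\sum_k\rho(k)\Big)\frac{\sup K}{nh_n}\longrightarrow0,$$

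while $\mathbb E\widehat f_n\to f$ in $L^1$. Thus $\widehat f_n\to f$ in the product of Lebesgue measure and probability. By dominated convergence, $\mathbb E\|\widehat f_n-f\|_1=2\,\mathbb E\int(f-\widehat f_n)^+dx\to0$. Finally, $\sup_z|\widehat G_n(z)-G(z)|\le\|\widehat f_n-f\|_1$. □

Thus, for samples with summable maximal correlations, the condition $nh_n\to\infty$ is superfluous exactly when $\psi$ is regular.

For functions of the difference, the criterion takes a classical form. Let $f>0$ Lebesgue-a.e., and let $\psi(x,y)=\phi(x-y)$ with $\phi$ even. Denote by $\phi^*(z)$ the limit of the essential suprema of $\phi$ over shrinking neighbourhoods of $z$. Then

$$\overline\psi(x,y)=\phi^*(x-y)\quad\text{a.e.}\tag{21}$$

Fine grids give the inequality "$\le$". Conversely, let $\psi\le c$ a.e. on $A\times B$, where $A$ and $B$ may be assumed bounded. The Lebesgue measure $w(z)$ of $A\cap(B+z)$ is continuous in $z$, and $\phi\le c$ Lebesgue-a.e. on the open set $\{w>0\}$. Hence $\phi^*\le c$ on that set, which contains $x-y$ for a.e. $(x,y)\in A\times B$. This proves (21).

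It follows that $\phi(x-y)$ is regular if and only if $\phi$ agrees almost everywhere with an almost everywhere continuous function. For example, let $P$ be normal, and let $D$ be a symmetric dense open set with $P^2(x-y\in D)$ as small as desired. By Theorem 1 there is a sample with marginal $P$, bounded joint densities and any prescribed positive bounds on $\rho(k)$, in which the proportion of the differences $X_i-X_j$ falling in $D$ has upper limit 1 almost surely.
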